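\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}

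\title{A Short Moment Proof of High-Probability Guarantees for SGD\\
under $\beta$-Heavy-Tailed Gradient Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent The noise in stochastic gradient descent (SGD) can have moments of
every order and still have no exponential moment. For one such class, called
$\beta$-heavy-tailed, Tong, Ikeda and Kawasumi recently proved
high-probability optimization and generalization bounds for smooth nonconvex
losses. We give a short, self-contained proof of their main theorems. The
textbook analysis of SGD in expectation goes through with an $L^p$ norm in
place of the expectation, and Markov's inequality at one well-chosen $p$
finishes the argument. The main tool is an elementary $L^p$ form of the
Pythagorean theorem, which we prove and which also gives the required uniform
convergence of gradients. No truncation, Freedman-type inequality or Orlicz
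space theory is needed. The conclusions are stronger than the original ones:
the gradient cap and the monotonicity of the step sizes are dropped, the tail
factor no longer depends on the horizon, and an additive logarithm disappears.
The same argument bounds the last iterate under the Polyak--{\L}ojasiewicz
condition for general step-size schedules.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Stochastic gradient descent (SGD) follows the gradient of one training example
at a time, so each update differs from a full gradient step by a random error.
How much can be guaranteed about a single run depends on the tails of this
gradient noise. \citet{tong2026} study noise that is $\beta$-heavy-tailed in
the sense of \citet{chamakh2021}. Its tails may decay as slowly as
$\exp(-c\log^\beta x)$ with $\beta>1$, which admits lognormal laws. Their main
theorems bound, with high probability, the empirical gradients along the
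trajectory, their distance from the population gradients, and hence the
population gradients themselves.

Their proof sums the descent inequality over time and then estimates the
resulting random sums. Three sums occur, and each receives its own
concentration inequality. One of these needs a deterministic cap on the
step-size-scaled gradients, which becomes an assumption of the theorems. A
fourth ingredient, the uniform convergence of gradients, is quoted from
\citet{lei2021}.

We take an $L^p$ norm \emph{before} summing. If $f$ is nonnegative and
$b$-smooth and $\epsilon$ is conditionally centered noise, then
\begin{equation}
  \|f(\bx-\eta\epsilon)\|_p\le\|f(\bx)\|_p
  +b\eta^2\left(p\sigma_p^2+\sigma_{2p}^2\right),
  \label{eq:intro}
\end{equation}
where $\sigma_q$ bounds the conditional $L^q$ norm of the noise. Thus noise has
no first-order effect in $L^p$, just as it has none in expectation, and the
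usual telescoping argument applies. The factor $p$ in \eqref{eq:intro}
multiplies only the lower moment. The $\beta$-heavy-tailed moment bounds grow
so quickly that $p\sigma_p^2=\cO(\sigma_{2p}^2)$ uniformly in $p$, so this
factor costs only a constant.

\paragraph{Contributions.}
\begin{itemize}
  \item We prove Theorems 3.1, 3.3 and 3.4 of \citet{tong2026} from one
    elementary moment inequality (Lemma~\ref{lem:pyth}). Its consequence
    \eqref{eq:intro} replaces all three concentration inequalities. It also
    gives a short proof of the uniform gradient bound
    (Lemma~\ref{lem:uniform}).
  \item The resulting Theorems~\ref{thm:one}--\ref{thm:three} need neither the
    gradient cap nor monotone step sizes. They replace the factor
    \[
      \exp\!\big(2\log^{1/\beta}(T/\delta)\big)
      \Big(\log(e/\delta)+\sum_{t}\eta_t^2\Big)
      \qquad\text{by}\qquad
      \exp\!\big(2\log^{1/\beta}(1/\delta)\big)\Big(1+\sum_{t}\eta_t^2\Big).
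    \]
  \item Under the Polyak--{\L}ojasiewicz (PL) condition, \eqref{eq:intro}
    bounds the last iterate for a general schedule (Theorem~\ref{thm:pl}). The
    two PL theorems of \citet{tong2026} follow with smaller logarithmic and
    tail factors (Corollary~\ref{cor:pl}).
\end{itemize}

\paragraph{Organization.} Earlier work is discussed in
Section~\ref{sec:related}. Section~\ref{sec:setup} fixes the setting and
Section~\ref{sec:main} states the results. The whole proof of the main theorems
is in Appendices~\ref{app:general}--\ref{app:main}, and Appendix~\ref{app:pl}
covers the PL case.

\subsection{Related Work}
\label{sec:related}

\paragraph{High-probability guarantees for SGD.}
The statements and the setting are due to \citet{tong2026}, who build on the
sub-Weibull analyses of \citet{li2022} and \citet{madden2024}. We keep their
route from optimization to generalization, found also in \citet{lei2021} and
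\citet{li2022}: confine the iterates to a ball and apply uniform convergence
there. The argument in expectation that we imitate is that of
\citet{ghadimi2013}. Bounds without a gradient cap are known for other noise
models. \citet{liu2023} treat sub-Gaussian noise. \citet{wu2026} treats noise
with a finite $p$-th moment, $p>2$, and uses the same potential as we do, the
objective gap plus the accumulated squared gradients. His confidence bounds are
for constant step sizes and rest on stopping and a Fuk--Nagaev inequality.

\paragraph{Moment inequalities and one-step recursions.}
Lemma~\ref{lem:pyth} and its proof by a second derivative are known; see
\citet{pinelis1994}, \citet{rio2009} and \citet{ricard2016}. The inequality has
been iterated for random matrix products by \citet{huang2022}, and for the
distance to the minimizer in strongly convex SGD by \citet{li2025}.
\citet{harvey2019} and, under the PL condition, \citet{madden2024} analyze
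recursions in which the variance of the noise is controlled by the recursion
variable itself. They use moment generating functions, which the present noise
assumption does not control. Inequality~\eqref{eq:intro} is an $L^p$
counterpart of their device. The proof of Lemma~\ref{lem:uniform} is the
classical chaining argument of Kolmogorov and \citet{dudley1967}. Our
contribution is to combine these ideas in the form \eqref{eq:intro}, and to
observe that this loses nothing in the $\beta$-heavy tail factor.

\section{Problem Setup}
\label{sec:setup}

\subsection{Notation}

Let $[n]:=\{1,\dots,n\}$, $(x)_+:=\max\{x,0\}$ and $\log^a x:=(\log x)^a$. The
Euclidean norm is $\|\cdot\|$, and $\|X\|_p:=(\EE\|X\|^p)^{1/p}$ for a random
scalar or vector $X$. A function is \emph{$b$-smooth} if its gradient exists
and is $b$-Lipschitz.

The sample $S=(z_1,\dots,z_n)$ consists of independent draws from a law $P$ on
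$\cZ$. A loss $\ell:\RR^d\times\cZ\to\RR$ defines the population and empirical
risks
\[
  \cL(\bw):=\EE_{z\sim P}[\ell(\bw;z)],\qquad
  \cL_S(\bw):=\frac1n\sum_{i\in[n]}\ell(\bw;z_i).
\]
Let $j_1,j_2,\dots$ be uniform on $[n]$, independent of each other and of $S$.
SGD starts at $\bw_1=\bm0$ and sets
\[
  \bw_{t+1}=\bw_t-\eta_t\nabla\ell(\bw_t;z_{j_t})
  =\bw_t-\eta_t\bg_t-\eta_t\epsilon_t,\qquad t\in[T],
\]
where $\bg_t:=\nabla\cL_S(\bw_t)$ and
$\epsilon_t:=\nabla\ell(\bw_t;z_{j_t})-\bg_t$. With
$\cF_t:=\sigma(S,j_1,\dots,j_t)$, both $\bw_t$ and $\bg_t$ are
$\cF_{t-1}$-measurable, and $\EE[\epsilon_t\mid\cF_{t-1}]=0$. The step sizes
are deterministic. We abbreviate
\[
  \Sigma_1:=\sum_{t\in[T]}\eta_t,\qquad
  \Sigma_2:=\sum_{t\in[T]}\eta_t^2,\qquad
  E_\delta:=\exp\!\big(2\log^{1/\beta}(1/\delta)\big).
\]

\subsection{\texorpdfstring{$\beta$}{beta}-Heavy-Tailed Noise Model}

Both of the following assumptions are taken from \citet{tong2026}.

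\begin{assumption}[$\beta$-heavy-tailed noise]
  \label{asm:noise}
  For some constants $\beta>1$ and $K>0$ and all $t$,
  \[
    \EE\left[\exp\!\big(\log^\beta(1+\|\epsilon_t\|/K)\big)
    \,\middle|\,\cF_{t-1}\right]\le2\quad\text{almost surely}.
  \]
\end{assumption}

\begin{assumption}[Smoothness and initialization]
  \label{asm:smooth}
  For some constants $b>0$ and $b',\Delta_0\ge0$, each $\ell(\cdot\,;z)$ is
  $b$-smooth with $\|\nabla\ell(\bm0;z)\|\le b'$, and
  $\cL_S(\bm0)-\inf\cL_S\le\Delta_0$ almost surely.
\end{assumption}

In particular $\cL_S$ is $b$-smooth. Since
$\|\nabla\ell(\bw;z)\|\le b'+b\|\bw\|$, dominated convergence gives
$\nabla\cL(\bw)=\EE_{z\sim P}[\nabla\ell(\bw;z)]$.

\section{Main Results}
\label{sec:main}

From now on Assumptions~\ref{asm:noise} and~\ref{asm:smooth} are in force,
$0\le\eta_t\le1/b$, $\Sigma_1>0$ and $\delta\in(0,1)$. The constant $C_\beta$,
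given in Lemma~\ref{lem:choice}, depends on $\beta$ alone. Constants in
$\cO(\cdot)$ depend only on $\beta,K,b,b',\Delta_0$ unless we say otherwise.

\subsection{High-Probability Bound on the SGD Trajectory}

We begin with the empirical gradients.

\begin{theorem}
  \label{thm:one}
  With probability at least $1-\delta$,
  \[
    \sum_{t\in[T]}\eta_t\|\nabla\cL_S(\bw_t)\|^2
    \le2C_\beta E_\delta\left(\Delta_0+bK^2\Sigma_2\right).
  \]
\end{theorem}

The second theorem compares them with the population gradients at all iterates
at once.

\begin{theorem}
  \label{thm:two}
  With probability at least $1-\delta$,
  \[
    \max_{t\in[T+1]}\|\nabla\cL(\bw_t)-\nabla\cL_S(\bw_t)\|^2
    =\cO\!\left(E_\delta(1+\Sigma_2)\,
    \frac{(1+\Sigma_1)(d+\log(1/\delta))}{n}\right).
  \]
\end{theorem}

Together they give stationarity for the population risk.

\begin{theorem}
  \label{thm:three}
  With probability at least $1-\delta$,
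  \[
    \frac1{\Sigma_1}\sum_{t\in[T]}\eta_t\|\nabla\cL(\bw_t)\|^2
    =\cO\!\left(E_\delta(1+\Sigma_2)\left(\frac1{\Sigma_1}
    +\frac{(1+\Sigma_1)(d+\log(1/\delta))}{n}\right)\right).
  \]
\end{theorem}

\begin{remark}
  Theorems 3.1, 3.3 and 3.4 of \citet{tong2026} are these three bounds with
  $E_\delta(1+\Sigma_2)$ replaced by the larger quantity
  $\exp(2\log^{1/\beta}(T/\delta))(\log(e/\delta)+\Sigma_2)$. They also assume
  that $\eta_t$ is nonincreasing and at most $1/(2b)$, that $\cL_S$ has a
  minimizer, and that the cap $\eta_t\|\bg_t\|\le G$ holds. They therefore
  follow at full strength, for every $\beta>1$. Table~\ref{tab:compare}
  compares the two proofs.
\end{remark}

\begin{table}[!ht]
  \caption{How each random quantity is controlled.}
  \label{tab:compare}
  \begin{center}
    \small
    \begin{tabular}{lp{7.2cm}l}
      \toprule
      Quantity & \citet{tong2026} & Here \\
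      \midrule
      $\sum_t\eta_t\inner{\epsilon_t}{\bg_t}$
      & Freedman-type inequality from a truncated moment generating function,
      and the cap (their C.4--C.6)
      & Lemma~\ref{lem:step} \\[3pt]
      $\sum_t\eta_t^2\|\epsilon_t\|^2$
      & Orlicz bound for squares, and equivalence of a nonconvex function to a
      Young function (their B.5--B.10)
      & the same application \\[3pt]
      $\max_t\|\sum_{s\le t}\eta_s\epsilon_s\|$
      & Truncation, the inequalities of Pinelis and Doob, and a tail integral
      (their C.1--C.3)
      & Lemma~\ref{lem:step}, Doob \\[3pt]
      $\sup\|\nabla\cL-\nabla\cL_S\|$
      & Quoted from \citet{lei2021}
      & proved in Lemma~\ref{lem:uniform} \\
      \bottomrule
    \end{tabular}
  \end{center}
\end{table}

\subsection{Learning-Rate Decay}

Write $D:=d+\log(1/\delta)$. If $n\ge D$ and SGD is stopped when $\Sigma_1$ is
within a fixed factor of $\sqrt{n/D}$, Theorem~\ref{thm:three} gives a bound of
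order $E_\delta(1+\Sigma_2)\sqrt{D/n}$. Removing $T$ from the tail factor
matters most for the schedule $\eta_t=\eta_0/t$ with $\eta_0$ fixed. There
$\log T$ has order $\sqrt{n/D}$, so $\exp(2\log^{1/\beta}(T/\delta))$ outgrows
every power of $n/D$, while our bound has order $E_\delta\sqrt{D/n}$.

\subsection{Global Bound under the PL Condition}

A function $f$ that is bounded below is \emph{$\mu$-PL}, for $\mu>0$, if
$\|\nabla f\|^2\ge2\mu(f-\inf f)$ on $\RR^d$. The PL results of
\citet{tong2026} are stated for one family of schedules. Our argument needs no
such restriction.

\begin{theorem}
  \label{thm:pl}
  Suppose that $\cL_S$ is $\mu_0$-PL for every $S$, and let
  $\rho_t:=\prod_{s=t+1}^T(1-\mu_0\eta_s)_+$. With probability at least
  $1-\delta$,
  \[
    \cL_S(\bw_{T+1})-\inf\cL_S
    \le C_\beta E_\delta\Big(\rho_0\Delta_0
    +bK^2\sum_{t\in[T]}\rho_t\eta_t^2\Big).
  \]
\end{theorem}

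The following special case contains their Theorems 3.7 and 3.8.

\begin{corollary}
  \label{cor:pl}
  In Theorem~\ref{thm:pl}, fix $t_0\ge4b/\mu_0$ and take
  $\eta_t=4/(\mu_0(t+t_0))$. Then the bound is $\cO(E_\delta/T)$. If also $\cL$
  is $\mu$-PL, $n\ge2$ and $c_1n\le T\le c_2n$ for constants $c_1,c_2>0$, then
  with probability at least $1-\delta$,
  \[
    \cL(\bw_{T+1})-\inf\cL
    =\cO\!\left(\frac{E_\delta\,(d+\log(1/\delta))\log n}{n}\right).
  \]
  The implicit constants may also depend on $\mu_0,\mu,t_0,c_1,c_2$.
\end{corollary}

\section{Conclusion}

Under $\beta$-heavy-tailed noise, high-probability bounds for SGD follow from
the argument used in expectation, carried out in $L^p$. The noise assumption
enters that argument only through two conditional moments, so
Lemma~\ref{lem:step} applies equally to other tail classes once their moments
are bounded. We have not optimized $C_\beta$. Nor do we revisit the separate
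result of \citet{tong2026} on clipped SGD, which allows step sizes above $1/b$.

\clearpage
\appendix
\section*{Appendix}

Besides the inequalities of Jensen, H\"older, Minkowski and Markov, we quote
only Doob's maximal inequality \citep[Section 14.6]{williams1991}: a
nonnegative submartingale $(Z_t)$ satisfies
$\PP(\max_{t\in[T]}Z_t\ge z)\le\EE[Z_T]/z$ for $z>0$.

\section{General Lemmas}
\label{app:general}

Let $f$ be $a$-smooth. Integrating its gradient along a segment gives the usual
descent inequality
\begin{equation}
  f(\bx+\bu)\le f(\bx)+\inner{\nabla f(\bx)}{\bu}+\tfrac a2\|\bu\|^2,
  \label{eq:smooth}
\end{equation}
and hence
\begin{equation}
  f(\bx-\eta\nabla f(\bx))\le f(\bx)-\tfrac\eta2\|\nabla f(\bx)\|^2
  \qquad(0\le\eta\le1/a).
  \label{eq:descent}
\end{equation}
If $f\ge0$, the choice $\eta=1/a$ shows that
\begin{equation}
  \|\nabla f(\bx)\|^2\le2af(\bx).
  \label{eq:self}
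\end{equation}

\begin{lemma}[Pythagorean inequality in $L^p$]
  \label{lem:pyth}
  Let $p\ge2$, and let $X,Y\in L^p$ be random scalars or vectors with
  $\EE[Y\mid X]=0$. Then
  \[
    \|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2.
  \]
\end{lemma}

\begin{proof}
  We may assume $\|X\|_p>0$. The function $\|\bx\|^p$ is $C^2$, and its Hessian
  has norm $p(p-1)\|\bx\|^{p-2}$. By dominated convergence and H\"older's
  inequality, $\phi(s):=\EE\|X+sY\|^p$ is therefore $C^2$ with
  $\phi''\le p(p-1)\phi^{1-2/p}\|Y\|_p^2$. Conditional Jensen gives
  $\phi\ge\phi(0)>0$, so $\phi'(0)=0$. Since $u\mapsto u^{2/p}$ is concave,
  \[
    (\phi^{2/p})''\le\tfrac2p\,\phi^{2/p-1}\phi''\le2(p-1)\|Y\|_p^2.
  \]
  Taylor's formula for $\phi^{2/p}$ on $[0,1]$ gives the claim.
\end{proof}

Up to numerical constants, the next bound is Corollary 2 of \citet{lei2021}. It
is not needed for Theorem~\ref{thm:one}.

\begin{lemma}[Uniform convergence of gradients]
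  \label{lem:uniform}
  Let $H:=\nabla\cL_S-\nabla\cL$, $R>0$ and $q\ge2d$. With probability at least
  $1-e^{-q}$,
  \[
    \sup_{\|\bw\|\le R}\|H(\bw)\|\le e\,(2b'+17bR)\sqrt{q/n}.
  \]
\end{lemma}

\begin{proof}
  Iterating Lemma~\ref{lem:pyth} shows that an average of $n$ independent
  centered vectors of length at most $r$ has $L^q$ norm at most $r\sqrt{q/n}$.
  Thus
  \[
    \|H(\bm0)\|_q\le2b'\sqrt{q/n},\qquad
    \|H(\bu)-H(\bv)\|_q\le2b\|\bu-\bv\|\sqrt{q/n}.
  \]
  Let $\cN_0:=\{\bm0\}$. For $k\ge1$ let $\cN_k$ be a maximal
  $2^{-k}R$-separated subset of the ball; comparing volumes gives
  $|\cN_k|\le(3\cdot2^k)^d$. Every point of the ball is within $2^{-k}R$ of
  $\cN_k$, so each $\bu\in\cN_k$ has a parent $\pi_k\bu\in\cN_{k-1}$ within
  distance $2^{1-k}R$. Following parents down to $\bm0$ and using the
  continuity of $H$,
  \[
    \sup_{\|\bw\|\le R}\|H(\bw)\|
    \le\|H(\bm0)\|+\sum_{k\ge1}\max_{\bu\in\cN_k}\|H(\bu)-H(\pi_k\bu)\|.
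  \]
  In $L^q$, the maximum over $\cN_k$ costs a factor of at most
  $|\cN_k|^{1/q}\le(3\cdot2^k)^{1/2}$. The supremum therefore has $L^q$ norm at
  most
  \[
    \Big(2b'+2bR\sum_{k\ge1}(3\cdot2^k)^{1/2}\,2^{1-k}\Big)\sqrt{q/n}
    \le(2b'+17bR)\sqrt{q/n},
  \]
  and Markov's inequality completes the proof.
\end{proof}

\section{Inequalities for \texorpdfstring{$\beta$}{beta}-Heavy-Tailed Noise}
\label{app:noise}

For $q\ge1$ and $p\ge2$ define
\[
  h(q):=\max_{s\ge0}\Big(s-\frac{s^\beta}{q}\Big)
  =\Big(1-\frac1\beta\Big)\Big(\frac q\beta\Big)^{1/(\beta-1)},\qquad
  \sigma_q:=2Ke^{h(q)},\qquad
  \nu_p:=p\sigma_p^2+\sigma_{2p}^2.
\]
Put $s=\log(1+\|\epsilon_t\|/K)$ in the inequality
$e^{qs}\le e^{qh(q)}e^{s^\beta}$. Assumption~\ref{asm:noise} then gives
\begin{equation}
  \EE\big[\|\epsilon_t\|^q\mid\cF_{t-1}\big]\le2K^qe^{qh(q)}\le\sigma_q^q.
  \label{eq:moments}
\end{equation}
This is our only use of that assumption.

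\begin{lemma}[One noise step]
  \label{lem:step}
  Let $p\ge2$, $a>0$ and $\eta\ge0$ be constants. Let the $a$-smooth function
  $f:\RR^d\to[0,\infty)$ and the point $\bx$ be $\cF_{t-1}$-measurable. Then
  \[
    \|f(\bx-\eta\epsilon_t)\|_p\le\|f(\bx)\|_p+a\nu_p\eta^2.
  \]
\end{lemma}

\begin{proof}
  Let $X:=f(\bx)$, which we may assume lies in $L^p$, and let
  $Y:=-\eta\inner{\nabla f(\bx)}{\epsilon_t}$. By \eqref{eq:self},
  $Y^2\le2a\eta^2X\|\epsilon_t\|^2$. Conditioning on $\cF_{t-1}$ and using
  \eqref{eq:moments},
  \[
    \|Y\|_p^2\le2a\eta^2\sigma_p^2\|X\|_{p/2}\le2a\eta^2\sigma_p^2\|X\|_p.
  \]
  Since $\EE[Y\mid\cF_{t-1}]=0$, Lemma~\ref{lem:pyth} applies and gives
  \[
    \|X+Y\|_p^2\le\|X\|_p^2+2pa\eta^2\sigma_p^2\|X\|_p
    \le\big(\|X\|_p+pa\eta^2\sigma_p^2\big)^2.
  \]
  By \eqref{eq:smooth},
  $0\le f(\bx-\eta\epsilon_t)\le X+Y+\frac a2\eta^2\|\epsilon_t\|^2$. The last
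  term has $L^p$ norm at most $\frac a2\eta^2\sigma_{2p}^2$, so Minkowski's
  inequality gives the claim.
\end{proof}

\begin{lemma}[Choice of the moment]
  \label{lem:choice}
  There is a constant $C_\beta$, depending only on $\beta$, with the following
  property. For every $\delta\in(0,1)$ there is $p\ge2$ such that
  $\lambda:=(4/\delta)^{1/p}$ satisfies
  \[
    \lambda\left(1+\nu_p/K^2\right)\le C_\beta E_\delta.
  \]
\end{lemma}

\begin{proof}
  The difference $h(2p)-h(p)$ is a positive multiple of $p^{1/(\beta-1)}$, so
  $c_\beta:=\sup_{p\ge2}p\sigma_p^2/\sigma_{2p}^2$ is finite and depends only
  on $\beta$. Hence $1+\nu_p/K^2\le(5+4c_\beta)e^{2h(2p)}$ for all $p\ge2$. Set
  \[
    u_0:=(4/\beta)^{1/(\beta-1)},\qquad
    u:=\max\{\log^{1/\beta}(1/\delta),\,u_0\},\qquad
    p:=\tfrac12\beta u^{\beta-1}\ge2.
  \]
  Then $h(2p)=(1-1/\beta)u$ and $\lambda\le2e^{u^\beta/p}=2e^{2u/\beta}$.
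  Therefore $\lambda e^{2h(2p)}\le2e^{2u}\le2e^{2u_0}E_\delta$, and we may take
  $C_\beta:=2(5+4c_\beta)e^{2u_0}$.
\end{proof}

\section{Proofs of the Main Results}
\label{app:main}

Fix $p$ and $\lambda$ as in Lemma~\ref{lem:choice}, so that
$\lambda^{-p}=\delta/4$. Write $F:=\cL_S-\inf\cL_S\ge0$ and
$Q_t:=\sum_{s\in[t]}\eta_s\|\bg_s\|^2$, with $Q_0:=0$.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
  The function $f:=F+\frac12Q_t$ and the point $\bx:=\bw_t-\eta_t\bg_t$ are
  $\cF_{t-1}$-measurable, and $f$ is nonnegative and $b$-smooth. By
  \eqref{eq:descent}, $f(\bx)\le F(\bw_t)+\frac12Q_{t-1}$. Since
  $\bw_{t+1}=\bx-\eta_t\epsilon_t$, Lemma~\ref{lem:step} gives
  \[
    \big\|F(\bw_{t+1})+\tfrac12Q_t\big\|_p
    \le\big\|F(\bw_t)+\tfrac12Q_{t-1}\big\|_p+b\nu_p\eta_t^2.
  \]
  Summing over $t$ yields $\|Q_T\|_p\le2(\Delta_0+b\nu_p\Sigma_2)$. By Markov's
  inequality and Lemma~\ref{lem:choice}, with probability at least
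  $1-\delta/4$,
  \begin{equation}
    Q_T\le2\lambda(\Delta_0+b\nu_p\Sigma_2)
    \le2C_\beta E_\delta(\Delta_0+bK^2\Sigma_2),
    \label{eq:Q}
  \end{equation}
  which is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
  Let $M_t:=-\sum_{s\in[t]}\eta_s\epsilon_s$. Applying Lemma~\ref{lem:step}
  with $f=\|\cdot\|^2$, $a=2$ and $\bx=M_{t-1}$ for each $t\in[T]$ gives
  $\EE\|M_T\|^{2p}\le(2\nu_p\Sigma_2)^p$. By Doob's inequality for the
  submartingale $\|M_t\|^{2p}$, with probability at least $1-\delta/4$,
  \begin{equation}
    \max_{t\in[T]}\|M_t\|^2\le2\lambda\nu_p\Sigma_2
    \le2C_\beta E_\delta K^2\Sigma_2.
    \label{eq:M}
  \end{equation}
  Now $\bw_{t+1}=M_t-\sum_{s\in[t]}\eta_s\bg_s$, so
  $\|\bw_{t+1}\|^2\le2\|M_t\|^2+2\Sigma_1Q_T$ by Cauchy--Schwarz. When
  \eqref{eq:Q} and \eqref{eq:M} hold, all iterates thus have norm at most the
  deterministic number $R$ given by
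  \[
    R^2:=4C_\beta E_\delta
    \left(K^2\Sigma_2+\Sigma_1(\Delta_0+bK^2\Sigma_2)\right).
  \]
  Apply Lemma~\ref{lem:uniform} with this $R$ and $q=2d+\log(4/\delta)$. By a
  union bound, with probability at least $1-3\delta/4$ we have both
  \eqref{eq:Q} and
  \begin{equation}
    \max_{t\in[T+1]}\|H(\bw_t)\|^2
    \le e^2(2b'+17bR)^2\,\frac{2d+\log(4/\delta)}{n}.
    \label{eq:H}
  \end{equation}
  The theorem follows because
  $(2b'+17bR)^2=\cO(E_\delta(1+\Sigma_1)(1+\Sigma_2))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
  Since $\nabla\cL(\bw_t)=\bg_t-H(\bw_t)$, the left-hand side is at most
  $2Q_T/\Sigma_1+2\max_{t\in[T]}\|H(\bw_t)\|^2$. Insert \eqref{eq:Q} and
  \eqref{eq:H}.
\end{proof}

\section{Proof of the Bound under the PL Condition}
\label{app:pl}

We keep $p$, $\lambda$ and $F$ from Appendix~\ref{app:main}.

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
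  By \eqref{eq:descent} and the PL condition,
  $F(\bw_t-\eta_t\bg_t)\le(1-\mu_0\eta_t)_+F(\bw_t)$. Lemma~\ref{lem:step} with
  $f=F$ therefore gives
  \[
    \|F(\bw_{t+1})\|_p\le(1-\mu_0\eta_t)_+\|F(\bw_t)\|_p+b\nu_p\eta_t^2.
  \]
  Hence $\|F(\bw_{T+1})\|_p\le\rho_0\Delta_0+b\nu_p\sum_{t\in[T]}\rho_t\eta_t^2$.
  Markov's inequality and Lemma~\ref{lem:choice} give the stated bound with
  probability at least $1-\delta/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pl}]
  The schedule satisfies $\eta_t\le1/b$. Using $(1-4x)_+\le(1-x)^2$ with
  $x=1/(s+t_0)$ and telescoping, we get $\rho_t\le(t+t_0)^2/(T+t_0)^2$. Thus
  $\rho_0\le t_0^2/T^2$ and $\rho_t\eta_t^2\le16/(\mu_0T)^2$, which proves the
  first claim. For the second, the PL condition for $\cL$ and \eqref{eq:self}
  give
  \[
    \cL(\bw_{T+1})-\inf\cL
    \le\frac{\|\nabla\cL(\bw_{T+1})\|^2}{2\mu}
    \le\frac{2bF(\bw_{T+1})+\|H(\bw_{T+1})\|^2}{\mu}.
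  \]
  Bound the first term by the first claim, and the second by \eqref{eq:H} with
  $\Sigma_1=\cO(\log n)$ and $\Sigma_2=\cO(1)$. The two failure probabilities
  are at most $\delta/4$ and $3\delta/4$.
\end{proof}

\end{document}
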